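# The Effective Depth of Random Maxout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known upper bounds on the expected number of linear regions of a maxout network with $d$ inputs, width $n$ and depth $L$ have order $(nL)^d$, yet in experiments deeper networks of high rank have fewer regions. We determine the true order for Gaussian parameters and every rank $K\ge3$. For $n\ge Cd$, every depth and all layerwise variances, the expected number of regions in the whole input space is $\Theta(n\sqrt{\log K}/d)^d\cdot D$, with absolute constants. Here $D\in[1,L]$ is an explicit *effective depth*, determined by the relative size of the biases. Depth therefore enters at most linearly, in every input dimension, and correlating the features of a unit does not change this. As the variance crosses a critical value, $D$ changes from order $L$, through $\sqrt L$, to order $1$. We also show that infinitely deep networks have finitely many regions on bounded sets, and we bound the number of pieces of the decision boundary from both sides.

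## 1 Introduction

A rank-$K$ maxout unit outputs the largest of $K$ affine features of its input (Goodfellow et al., 2013). A network of such units is piecewise linear, and its number of pieces is a standard measure of its complexity. We ask how many pieces a randomly initialized network has, and how many of them are due to depth. The answer changes between rank two and rank three. At rank two all layers contribute equally. From rank three on, the late layers can subdivide the input space in essentially one direction, and only by means of their biases.

**Maximum number of regions** The largest possible number of regions is exponential in the depth (Montúfar et al., 2014). For $d$ inputs and $L$ layers of width $n$, its order is $(nK)^{dL}$ (Montúfar et al., 2022).

**Expected number of regions** Hanin and Rolnick (2019a,b) bounded the expected number of regions per unit volume of a ReLU network with $N$ units by $O(N^d)$. Tseran and Montúfar (2021) proved the bound $O(N^dK^{3d})$ for maxout networks, along with a generic lower bound $\sum_{j\le d}\binom{n_1}{j}$ that involves only the first layer. Their upper bound contains a gradient constant, and the available estimates of it can grow exponentially with depth (Tseran and Montúfar, 2023). Even apart from that constant, the two bounds differ by a factor $L^d$. Their experiments show the order $N^d$ at rank two, but fewer regions in deeper networks of higher rank, which they attribute to smaller images of the units.

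Goujon et al. (2024) gave upper bounds along curves for general piecewise linear activations. Özkan and Hirsch (2026) used Kac–Rice formulas to compute breakpoint counts and boundary volumes of wide ReLU networks of fixed depth. We know of no earlier matching bounds for deep maxout networks of rank $K\ge3$.

**Signal propagation** In the ordered phase of an infinitely wide network, the angles between inputs contract (Poole et al., 2016; Schoenholz et al., 2017), and the level sets of the output shrink exponentially with depth (Di Lillo et al., 2025). Liang et al. (2022) derived the infinite-width maxout kernel. Closest to our mechanism is a heuristic of Tseran and Montúfar (2023): in deep and wide networks with $K\ge3$, directional derivatives should align with the activation vector. We prove a contraction of this kind for volumes of every dimension, at finite width and uniformly in depth.

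**Contributions** For Gaussian networks of rank $K\ge3$ we prove the following.

- The expected number of regions is determined, up to a factor $C^d$, jointly in input dimension, width, depth, rank and all variances (Theorem 6).
- The loss of complexity is caused by the area of the Newton polygon of a unit, and occurs for every nondegenerate covariance of the features (Proposition 5).
- Under ReLU-He initialization the count is bounded in depth. Under maxout-He it has order $n^d(1+L/\sqrt n)$. A phase transition lies between the two (Theorem 8).
- On bounded input sets the count is bounded in depth for all layer-independent variances (Theorem 9).
- The number of pieces of the decision boundary is bounded in depth, and can decay exponentially (Theorem 10).

## 2 Gaussian maxout networks and their regions

The network has $n_0=d$ inputs and $L$ hidden layers, with widths $n\le n_l\le 2n$ for some $n>d$. It has $N=n_1+\dots+n_L$ units. We write $x_l$ for the output of layer $l$, $x_0=x$ for the input, and $l(z)$ for the layer of unit $z$.

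**Definition 1 (Gaussian maxout network).** Let $\Sigma$ be a positive definite $K\times K$ matrix. Let $\sigma_l>0$ and $\beta_l\ge0$, with $\beta_1>0$. A unit $z$ in layer $l$ outputs the largest coordinate of
$$G_z\,y_l(x)\in\mathbb R^K,\qquad y_l(x)=(\sigma_lx_{l-1}(x),\ \beta_l).$$
The columns of all matrices $G_z$ are independent with law $N(0,\Sigma)$.

For $\Sigma=I$ this is the usual initialization, with independent $N(0,\sigma_l^2)$ weights and $N(0,\beta_l^2)$ biases. The restriction of such a network to an affine subspace is again of this form, with a different $\beta_1$. Our results thus also apply to $d$-dimensional slices of an input space of any dimension.

**Definition 2 (Regions and vertices).** Following Tseran and Montúfar (2021), a *pattern* $J$ assigns a nonempty set $J_z\subseteq[K]$ to each unit. Its region $\mathcal R(J)$ consists of the inputs at which each unit $z$ has exactly $J_z$ as its set of maximal features. The pattern is *$r$-partial* if $\sum_z(|J_z|-1)=r$. Units with $|J_z|>1$ are *tied*, and their sets form the *sub-pattern* of $J$. We write $N_{\rm reg}$ for the number of nonempty $0$-partial regions, and call the nonempty $d$-partial regions *vertices*.

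With a generic linear output layer, $N_{\rm reg}$ is the number of linear regions (Tseran and Montúfar, 2021, Lemma 5).

**Definition 3 (Effective depth).** The *bias share* of layer $l$ is $s_l(x)=\beta_l/|y_l(x)|$. The *effective depth* is
$$D=\sum_{l=1}^L\mathbb E\,s_l(0).$$

Since $s_1(0)=1$, we have $1\le D\le L$. The quantity $D$ involves only the forward pass of the single input $0$.

**Lemma 4 (General position).** *Almost surely, every nonempty $r$-partial region is a relatively open convex polyhedron of codimension $r$ whose closure contains a vertex. Each vertex lies in the closure of at most $4^d$ partial regions.*

Appendix A contains the proof.

Throughout, $\kappa=\sqrt{\log K}$. Unless stated otherwise, the constants $c,C>0$ and $\lambda\in(0,1)$ depend only on $\Sigma$, and **for $\Sigma=I$ they are absolute**, so independent of $K$. The values of $c$ and $C$ may change from line to line.

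## 3 Contraction and the Newton polygon

Let $Z\sim N(0,\Sigma)$ and $g=\max_kZ_k$. Let $\tau^2=\Sigma_{jj}$, where $j$ is the maximizing index, and put $m=\mathbb Eg^2$. Per unit, a layer multiplies the squared length of its input by $m$ on average. It multiplies the squared length of a small perpendicular perturbation by $\mathbb E\tau^2$.

**Proposition 5 (Newton polygon identity).** *Let $Z'$ be an independent copy of $Z$, and let $P=\operatorname{conv}\{(Z_k,Z'_k):k\in[K]\}$ be the lifted Newton polygon of a unit with one input. Then*
$$m-\mathbb E\tau^2=\frac1\pi\,\mathbb E\operatorname{area}(P).$$
*Hence $\mathbb E\tau^2=m$ for $K=2$, and $\mathbb E\tau^2<m$ for all $K\ge3$ and all $\Sigma$.*

The proof is in Appendix B. For $\Sigma=I$ we have $\tau=1$, and the expected area is nondecreasing in $K$. The ratio $\mathbb E\tau^2/m$ is therefore bounded away from $1$ uniformly over $K\ge3$.

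A layer of rank $K\ge3$ thus contracts angles, and only the length of the activation vector survives many layers. A unit without biases cannot detect this length. A unit with biases detects it to an extent measured by the bias share.

## 4 Expected number of regions

**Theorem 6 (Order of the expected number of regions).** *Let $K\ge3$ and $n\ge Cd$. For every depth $L$ and all $\sigma_l,\beta_l$ as in Definition 1,*
$$\Big(\frac{c\,n\sqrt{\log K}}{d}\Big)^{d}D\ \le\ \mathbb E\,N_{\rm reg}\ \le\ \Big(\frac{C\,n\sqrt{\log K}}{d}\Big)^{d}D.$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. Regions are counted in all of $\mathbb R^d$. There is no assumption on gradients and no relation between depth and width.

The factor $L^d$ in the earlier bounds is replaced by $D\le L$. If the biases after the first layer are zero, then $D=1$ at every depth. The expected count is then within a factor $(C\kappa)^d$ of the generic lower bound of Tseran and Montúfar (2021, Theorem 8). Such a network is nearly as simple as a generic maxout network can be.

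**Remark 7 (Comparison with rank two).** For $K=2$, the sign symmetry argument of Wendel (1962) gives $\mathbb EN_{\rm reg}=\sum_{j\le d}\binom Nj\ge(nL/d)^d$; see Appendix A. So if $d\ge2$ and $L\ge C\log K$, a rank-two network has more regions on average than a network of rank $K\ge3$ with the same widths, whatever the variances.

We next evaluate $D$ for the *standard initialization* of Tseran and Montúfar (2021, 2023):
$$\Sigma=I,\qquad n_l=n\quad(l\ge1),\qquad \sigma_l^2=\beta_l^2=v/n_{l-1}.$$
ReLU-He is $v=2$, and maxout-He is $v=1/m$. For independent copies $g_i$ of $g$, define
$$v_c=\exp\Big(-\mathbb E\log\frac{g_1^2+\dots+g_n^2}{n}\Big).$$

**Theorem 8 (Effective depth of the standard initializations).** *Let $K\ge3$ and $n\ge Cd$.*

1. *If $v\ge1$, then $\mathbb Es_l(0)\le\lambda^{l-1}$, and so $D\le C$.*
2. *If $v=1/m$, then $\mathbb Es_l(0)\asymp n^{-1/2}$ for all $l\ge2$. Hence $\mathbb EN_{\rm reg}\asymp n^d(1+L/\sqrt n)$. These constants depend only on $d$ and $K$.*
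3. *We have $1/m<v_c<1$. For fixed $n,d,K,v$ and $L\to\infty$,*
$$\mathbb EN_{\rm reg}\asymp\begin{cases}L,&v<v_c,\\ \sqrt L,&v=v_c,\\ 1,&v>v_c.\end{cases}$$

When the count does grow, the new regions appear farther and farther from the origin.

**Theorem 9 (Infinite depth on bounded sets).** *Let $K\ge3$ and $n_l=n\ge Cd$. Suppose $\sigma_l=\sigma$ and $\beta_l=\beta$ for $l\ge2$. Then the expected number of regions meeting a given bounded set is bounded in $L$. Consequently, if layers are added indefinitely, the subdivision of that set almost surely stops changing.*

Both theorems are proved in Appendix E.

## 5 Expected number of pieces of the decision boundary

Append $M\ge2$ linear outputs, with independent $N(0,\sigma_{L+1}^2)$ weights and $N(0,\beta_{L+1}^2)$ biases. The classifier is then a single rank-$M$ unit in layer $L+1$. Let $N_{\rm DB}$ be the number of nonempty $1$-partial regions in which this unit is tied.

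**Theorem 10 (Pieces of the decision boundary).** *Let $K\ge3$ and $n\ge Cd$. With a constant $C_M$ that also depends on $M$,*
$$c\Big(\frac{cn\kappa}{d}\Big)^{d-1}\mathbb Es_{L+1}(0)\ \le\ \mathbb EN_{\rm DB}\ \le\ C_M\Big(\frac{Cn\kappa}{d}\Big)^{d-1}\sum_{j=1}^{L+1}\lambda^{L+1-j}\,\mathbb Es_j(0).$$
*The right side also bounds the probability that the decision boundary is nonempty.*

Appendix F contains the proof. The sum is at most $1/(1-\lambda)$, whereas the bound of Tseran and Montúfar (2021, Theorem 11) has order $(nL)^{d-1}$.

Combined with Theorem 8, this gives two consequences. Under maxout-He with $L\ge C\log n$, the expected number of pieces has order $n^{d-3/2}$. Under ReLU-He the sum is at most $(L+1)\lambda^L$. Once $L\ge C_Md\log(n\kappa/d)$, such a classifier assigns all of $\mathbb R^d$ to one class with high probability.

## 6 Discussion

At rank two, the expected complexity of a Gaussian maxout network is governed by its number of units. At higher rank it is governed by the width and the effective depth. This explains the loss of regions with depth that Tseran and Montúfar (2021) observed. It also shows that normalizing activations does not preserve complexity, since the angular contraction in Proposition 5 is invariant under rescaling.

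**Limitations** The results concern fully connected networks with centered Gaussian parameters and width at least $Cd$. They do not cover narrower networks, trained networks, or the non-Gaussian "sphere" and "many regions" initializations. The leading constant in Theorem 6 is not identified.

**Future work** Natural next questions are the fluctuations of $N_{\rm reg}$, and whether skip connections or training restore the lost factor $L^d/D$.

# Appendix

- Appendix A: general position and a formula for the number of vertices.
- Appendix B: estimates for one unit and one layer.
- Appendices C and D: the upper and lower bounds in Theorem 6.
- Appendix E: standard initializations and bounded sets.
- Appendix F: the decision boundary.

## A Proofs related to regions and vertices

### A.1 Frozen networks

*Proof of Lemma 4.* Choose a feature $j_z$ for each unit. In the *frozen network*, unit $z$ always outputs feature $j_z$. Its augmented layer inputs have the form $B_l(x,1)^\top$, where $B_l$ depends only on the chosen rows $G_{z,j_z}$ of earlier layers. The matrix $B_1$ is invertible. Since $n_l\ge d+1$, induction shows that every $B_l$ is almost surely injective.

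Given the chosen rows, the remaining rows have a nondegenerate Gaussian law. Hence the coefficients of the affine functions
$$F_{z,k}(x)=(G_{z,k}-G_{z,j_z})B_{l(z)}(x,1)^\top,\qquad k\ne j_z,$$
have a joint density. Almost surely, any $d$ of these functions have independent linear parts, and no $d+1$ have a common zero. If $j_z\in J_z$ for all $z$, induction over the layers gives
$$\mathcal R(J)=\{F_{z,k}=0\text{ for }k\in J_z\setminus\{j_z\},\quad F_{z,k}<0\text{ for }k\notin J_z\}.\tag{1}$$

This proves the claim on shape and codimension. The closure of a nonempty region contains no line, so it has an extreme point, where exactly $d$ of the functions vanish. By (1), this point is a vertex. A vertex with pattern $J'$ lies in the closure of $\mathcal R(J)$ only if $J_z\subseteq J_z'$ for all $z$. The tied sets of $J'$ have total size at most $2d$, which leaves at most $4^d$ choices of $J$. ∎

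*Proof of Remark 7.* For $K=2$ there is one function $F_z$ per unit, and these $N$ functions realize $\sum_{j\le d}\binom Nj$ strict sign vectors. Negate $G_z$ and the outgoing weights of $z$. This preserves the parameter law, negates $F_z$, and fixes the other functions. So all $2^N$ sign vectors are realized with equal probability. By (1), each of the $2^N$ $0$-partial patterns has a nonempty region with probability $2^{-N}\sum_{j\le d}\binom Nj$. ∎

### A.2 The network at a fixed input

By rescaling $x$ and $\sigma_2$, we assume from now on that $\sigma_1=\beta_1=1$. This changes neither the counts nor $s_l(0)$.

Fix $x$, and put $r_l=|y_l|$ and $\hat y_l=y_l/r_l$. For a unit in layer $l$, write
$$G_z=Z_z\hat y_l^\top+H_z,\qquad Z_z=G_z\hat y_l.$$
Let $j_z$ be the first maximizing index of $Z_z$, and put $\tau_z^2=\Sigma_{j_zj_z}$. Let $g_l\in\mathbb R^{n_l}$ have entries $Z_{z,j_z}$, let $\bar H_l$ have rows $H_{z,j_z}$, and put $R_l=|g_l|$.

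Then $x_l=r_lg_l$, so $\hat y_l$ depends only on the vectors $Z_z$ of earlier layers. It follows that the $Z_z$ are independent with law $N(0,\Sigma)$. Given the whole collection $\mathbf Z=(Z_z)$, the $H_z$ are independent. Each $H_z$ vanishes on $\hat y_l$ and has independent $N(0,\Sigma)$ columns in an orthonormal basis of $\hat y_l^\perp$.

Define $\Gamma_l=\prod_{i<l}\sigma_{i+1}R_i$ and $\rho_l=r_1\Gamma_l/r_l$. From $r_{l+1}^2=\sigma_{l+1}^2R_l^2r_l^2+\beta_{l+1}^2$ we obtain
$$r_l^2=\Gamma_l^2\Big(1+|x|^2+\sum_{i=2}^l\beta_i^2\Gamma_i^{-2}\Big).\tag{2}$$
The law of the $R_i$ does not depend on $x$. We therefore use (2) to regard $r_l,s_l,\rho_l$ as explicit functions of $t=|x|$ and $R_1,\dots,R_{l-1}$.

Identify $\mathbb R^{n_l}$ with $e^\perp\subset\mathbb R^{n_l+1}$, where $e$ is the bias direction. Let $T_l=r_l^{-1}\,\partial y_l/\partial x$ be the normalized Jacobian. Then
$$T_{l+1}=\frac{\rho_{l+1}}{\rho_l}\,Q_lT_l,\qquad Q_l=\frac{g_l\hat y_l^\top+\bar H_l}{R_l},\qquad \hat y_{l+1}=\frac{\rho_{l+1}}{\rho_l}\frac{g_l}{R_l}+s_{l+1}e.\tag{3}$$
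In particular, $\rho_{l+1}\le\rho_l\le\rho_1=1$.

### A.3 Counting vertices

For nonempty $I\subseteq[K]$, let $\nu_I$ be the measure on $\{Z:\operatorname{argmax}Z=I\}$ given by the $N(0,\Sigma)$ density. The coordinates used are the common maximum and the $Z_k$ with $k\notin I$. Write $|\nu_I|$ for its mass, and put $\kappa_r=\sum_{|I|=r+1}|\nu_I|$.

For a sub-pattern $J$, put $\nu(J)=\prod_{z\text{ tied}}|\nu_{J_z}|$. Let $\mathbb E_J$ refer to the model of Section A.2 with one change: for tied units, $Z_z$ has law $\nu_{J_z}/|\nu_{J_z}|$. The *tie covectors* are
$$f_{z,k}=H_{z,k}-H_{z,j_z},\qquad k\in J_z\setminus\{j_z\}.$$
If $J$ is $d$-partial, let $W_J$ be the $d\times d$ matrix with rows $f_{z,k}T_{l(z)}$.

The following Kac–Rice formula (cf. Azaïs and Wschebor, 2009) has an elementary proof in our setting.

**Lemma 11 (Expected number of vertices).** *For every Borel set $S\subseteq\mathbb R^d$,*
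$$\mathbb E\,\#\{\text{vertices in }S\}=\sum_J\nu(J)\int_S\mathbb E_J|\det W_J|\,dx,$$
*where $J$ ranges over the $d$-partial sub-patterns.*

*Proof.* Fix a full $d$-partial pattern, freeze the features $j_z=\min J_z$, and condition on the chosen rows. Write the equations in (1) as $F(x)=Ax+b=0$. Substituting $b=-Ax$ in the integral over the coefficients gives
$$\Pr(\mathcal R(J)\cap S\neq\emptyset)=\int_Sp_{F(x)}(0)\,\mathbb E\big[|\det A|\,\mathbf 1\{\text{the inequalities in (1) hold at }x\}\,\big|\,F(x)=0\big]\,dx.$$
Here $p_{F(x)}$ is the density of $F(x)$.

For fixed $x$, decompose the matrices of the frozen network as in Section A.2. Then $F_{z,k}(x)=r_{l(z)}(Z_{z,k}-Z_{z,j_z})$. So the conditioning and the inequalities concern only $\mathbf Z$, and each equation contributes a factor $1/r_{l(z)}$ to the density. On $F(x)=0$, the rows of $A$ are $r_{l(z)}f_{z,k}T_{l(z)}$, so these factors cancel.

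After averaging over the chosen rows, the integrand is $|\det W_J|$ integrated over the $H_z$ and against $\prod_z\nu_{J_z}(dZ_z)$. Now sum over the choices at the untied units, using $\sum_k\nu_{\{k\}}=N(0,\Sigma)$, and then over sub-patterns. ∎

The same computation applies to one unit along a line parametrized by $t$, conditionally on the earlier layers and on each of their affine pieces. For a unit in layer $l$ and a Borel set $S$ determined by the earlier layers, it gives
$$\mathbb E[\#\{t\in S:\text{the unit switches at }t\}\mid\text{earlier layers}]=\sum_{j<k}|\nu_{\{j,k\}}|\,\mathbb E|Z_j-Z_k|\int_S|\hat y_l'(t)|\,dt.\tag{4}$$
The coefficient of the integral is at least $c\kappa_1$.

## B Proofs related to single units and layers

*Proof of Proposition 5.* The support function of $P$ is $h(\theta)=\max_k(Z_k\cos\theta+Z_k'\sin\theta)$. The classical area formula (Santaló, 1976, Chapter 1) reads
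$$\operatorname{area}(P)=\tfrac12\int_0^{2\pi}(h^2-h'^2)\,d\theta.$$
For each $\theta$, the vectors $Z\cos\theta+Z'\sin\theta$ and $-Z\sin\theta+Z'\cos\theta$ are independent with law $N(0,\Sigma)$. Hence $\mathbb Eh(\theta)^2=m$ and $\mathbb Eh'(\theta)^2=\mathbb E\tau^2$. Finally, $P$ is a segment for $K=2$, and almost surely has positive area for $K\ge3$. ∎

From now on $K\ge3$. The *gap* of a vector is the difference between its two largest entries.

**Lemma 12 (One unit).**

1. *$\kappa_1\ge c\kappa$, and $\kappa_r\le(C\kappa)^r$ for $r\ge1$.*
2. *$\Pr(\operatorname{gap}Z\le\delta)\ge c\kappa\delta$ for $0<\delta\le1/\kappa$.*
3. *The variable $\xi=g^2/m$ satisfies $\mathbb E\xi^2\le C$ and $\Pr(\xi\le t)\le C\sqrt t$.*

*Proof.* For fixed $\Sigma$, the claims hold because the Gaussian density is positive and continuous, and $g$ has a bounded density and Gaussian tails. It remains to prove uniformity in $K$ for $\Sigma=I$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Recall that $\mu=\mathbb Eg\ge c\kappa$.

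(1) We have $\kappa_r=\binom K{r+1}\int\varphi^{r+1}\Phi^{K-r-1}$. Integration by parts gives $\kappa_1=\mu/2$. The Mills bound $\varphi(t)\le(1+t^+)(1-\Phi(t))$ gives $\kappa_r\le\mathbb E(1+Z_{(r+1)}^+)^r$, where $Z_{(r+1)}$ is the $(r+1)$-th largest entry. For $t\ge2\kappa$,
$$\Pr(Z_{(r+1)}>t)\le(Ke^{-t^2/2})^{r+1}\le e^{-(r+1)t^2/4}.$$
Integrating the tail yields $\kappa_r\le(1+2\kappa)^r+C^r$.

(2) A shift of the integration variable and Gaussian concentration give
$$\Pr(\operatorname{gap}Z>\delta)=K\int\varphi(t+\delta)\Phi(t)^{K-1}dt=\mathbb Ee^{-\delta g-\delta^2/2}\le e^{-\delta\mu}.$$

(3) The density $K\varphi\Phi^{K-1}$ of $g$ is log-concave. Every log-concave variable satisfies $\|g\|_4\le C\|g\|_2$ and $\Pr(|g|\le t\|g\|_2)\le Ct$, with absolute constants (Carbery and Wright, 2001). ∎

We need the contraction to persist when the law of a layer is reweighted. Call $h:(0,\infty)\to(0,\infty)$ *slow* if
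$$h(a)\le h(b)\max(a/b,\,b/a)^2\quad\text{for all }a,b>0.$$
Averages of slow functions are slow.

**Lemma 13 (One reweighted layer).** *Let $n\ge Cd$, and consider a layer with at most $d$ tied units. Let $R$ be the norm of its vector of maxima, $R_\circ$ the norm of the untied part, and $q=\sum_z\tau_z^2/R^2$. For every slow $h$:*

1. *$c\,h(\sqrt{nm})\le\mathbb Eh(R_\circ)\le C\,h(\sqrt{nm})$.*
2. *$\mathbb E[h(R_\circ)V]\le C(\mathbb EV^2)^{1/2}\,\mathbb Eh(R_\circ)$ for every random variable $V\ge0$.*
3. *$\mathbb E[h(R)q^k]\le\lambda^{2k}\,\mathbb Eh(R)$ for every real $k\in[0,d]$.*

*Proof.* Let $u\in[n/2,2n]$ be the number of untied units. Then $\bar\xi=R_\circ^2/(um)$ is an average of $u$ independent copies of $\xi$. Lemma 12 gives $\mathbb Ee^{-\xi/t}\le C\sqrt t$, so Markov's inequality gives $\Pr(\bar\xi\le t)\le(Ct)^{u/2}$. Hence
$$\mathbb E\bar\xi^{-p}\le C^p\quad(1\le p\le u/4),\qquad \mathbb E\bar\xi^2\le C.$$
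The ratio $h(R_\circ)/h(\sqrt{nm})$ and its reciprocal are at most $2(\bar\xi+1/\bar\xi)$. Claims 1 and 2 follow from Jensen's inequality and Cauchy–Schwarz.

For claim 3, condition on the tied units. Then $h(R)$ is a slow function of $R_\circ$. Moreover,
$$q\le\bar q:=\frac{\sum_{z\text{ untied}}\tau_z^2+d\max_j\Sigma_{jj}}{um\bar\xi}\le\frac C{\bar\xi}.$$
By Proposition 5, we can choose $\mathbb E\tau^2/m<\lambda_1^2<\lambda^2<1$. Apply Hoeffding's inequality to the numerator. For the denominator, use the lower tail bound $\Pr(\bar\xi\le1-\epsilon)\le\exp(-u\epsilon^2/(2\mathbb E\xi^2))$ for nonnegative summands. For $n\ge Cd$, these give $\Pr(\bar q>\lambda_1^2)\le2e^{-cn}$.

By claim 2, the reweighted mean of $q^d$ is at most
$$\lambda_1^{2d}+C(\mathbb E\bar q^{4d})^{1/4}\Pr(\bar q>\lambda_1^2)^{1/4}\le\lambda_1^{2d}+C^de^{-cn}.$$
This is at most $\lambda^{2d}$ once $n/d$ is large enough. Jensen's inequality gives the claim for $k<d$. ∎

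## C Proofs related to the upper bound

Fix a $d$-partial sub-pattern $J$. Let $l_1\le\dots\le l_d=\ell$ be the layers of its tie covectors. Put
$$w_j=s_j\rho_j=\beta_jr_1\Gamma_j/r_j^2.$$
The next lemma shows that the contribution of $J$ decays exponentially in the layer of every tie except the last.

**Lemma 14 (Determinant estimate).**
$$\mathbb E_J|\det W_J|\le C^d\sqrt{d!}\;r_1^{-d}\,\lambda^{\sum_{i<d}(l_i-1)}\sum_{j=1}^{\ell}\lambda^{\ell-j}\,\mathbb E_Jw_j.$$

*Proof.* **Step 1: the determinant as a multivector.** Let $k_l=\#\{i:l_i\ge l\}$. We define multivectors $\omega_l$ of degree $k_l$. Let $\omega_1$ be the exterior product of the columns of $T_1$. Let $\omega_l'$ be the contraction of $\omega_l$ with all tie covectors of layer $l$. For $l<\ell$, let $\omega_{l+1}$ be the image of $\omega_l'$ under the exterior power of $(\rho_{l+1}/\rho_l)Q_l$. By (3), the scalar $\omega_\ell'$ equals $\pm\det W_J$.

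Decompose $\omega_l=\hat y_l\wedge\alpha_l+\eta_l$, where $\alpha_l$ and $\eta_l$ are multivectors in $\hat y_l^\perp$. Then
$$|\omega_l|^2=|\alpha_l|^2+|\eta_l|^2,\qquad|\eta_l|=|\hat y_l\wedge\omega_l|.$$
Decompose $\omega_l'$ in the same way. Initially $|\omega_1|=r_1^{-d}$ and $|\eta_1|=s_1r_1^{-d}$.

**Step 2: one layer.** Condition on $\mathbf Z$. Apply Gram–Schmidt to the tie covectors of each unit, viewed as Gaussian variables. This preserves their exterior product. It makes them independent and isotropic on $\hat y_l^\perp$, with variances at most a constant $b$.

Contraction with such a covector acts separately on $\alpha$ and $\eta$. On a multivector of degree at most $k$ in $\hat y_l^\perp$, it multiplies the expected squared norm by at most $bk$. To absorb these factors, define
$$(X_l,Y_l)=\frac{r_1^{2d}\,k_l!}{b^{d-k_l}\,d!}\ \mathbb E_J\big[(|\omega_l|^2,|\eta_l|^2)\,\big|\,\mathbf Z\big].$$
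These variables depend only on the layers before $l$. We have $X_1=1$ and $Y_1=s_1^2$. Only $\eta_\ell$ contributes to the last contraction, so
$$\mathbb E_J[(\det W_J)^2\mid\mathbf Z]\le b^d\,d!\,r_1^{-2d}\,Y_\ell.\tag{5}$$

Let $l<\ell$ and $k=k_{l+1}\ge1$. The multivector $\omega_l'$ belongs to the exterior power of the common kernel of the tie covectors of layer $l$. Without changing its image, we may therefore subtract from each row of $\bar H_l$ its regression on those covectors. The rows are then independent of each other and of $\omega_l'$, and isotropic with variances at most $\tau_z^2$. Expanding in minors, for a multivector $\eta$ of degree $i$ in $\hat y_l^\perp$,
$$\mathbb E|\Lambda^i\bar H_l\,\eta|^2\le i!\sum_{z_1<\dots<z_i}\tau_{z_1}^2\cdots\tau_{z_i}^2\,|\eta|^2\le\Big(\sum_z\tau_z^2\Big)^i|\eta|^2.$$

With $\hat g=g_l/R_l$, the image of $\omega_l'$ under $\Lambda^kQ_l$ is
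$$\hat g\wedge\Lambda^{k-1}(\bar H_l/R_l)\,\alpha_l'+\Lambda^k(\bar H_l/R_l)\,\eta_l'.$$
The inner product of the two terms is odd in $\bar H_l$, so it has mean zero. The first term disappears upon taking the exterior product with $\hat g$. Also, $\omega_{l+1}$ is a multivector in $e^\perp$, so (3) gives
$$|\eta_{l+1}|^2\le|\hat g\wedge\omega_{l+1}|^2+s_{l+1}^2|\omega_{l+1}|^2.$$
Let $q_l$ be the variable $q$ of Lemma 13 for layer $l$. Using $\rho_{l+1}\le\rho_l$ and $k\ge1$, we obtain
$$\frac{X_{l+1}}{\rho_{l+1}^2}\le\frac{q_l^{k-1}(X_l-Y_l)+q_l^kY_l}{\rho_l^2},\qquad Y_{l+1}\le q_l^kY_l+s_{l+1}^2X_{l+1}.\tag{6}$$

**Step 3: all layers.** Iterating the second inequality in (6) and taking square roots,
$$\sqrt{Y_\ell}\le\sum_{j=1}^\ell s_j\sqrt{X_j}\prod_{l=j}^{\ell-1}q_l^{k_{l+1}/2}.$$
The product is independent of $s_j\sqrt{X_j}$. By Lemma 13 with $h=1$, its mean is at most $\lambda^{k_{j+1}+\dots+k_\ell}$.

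Terms with $\beta_j=0$ vanish. For any other $j$, let $\widetilde{\mathbb E}$ be expectation with density $w_j/\mathbb E_Jw_j$. By (2), as a function of a single $R_l$ with $l<j$, the weight $w_j$ is proportional to $R_l/(R_l^2+a)$ for some $a\ge0$. This function is slow. Under $\widetilde{\mathbb E}$, the law of layer $l$ given the earlier layers is therefore its original law reweighted by a slow function of $R_l$.

Lemma 13 and the first inequality in (6) now give
$$\widetilde{\mathbb E}[X_{l+1}/\rho_{l+1}^2]\le\lambda^{2(k_{l+1}-1)}\,\widetilde{\mathbb E}[X_l/\rho_l^2].$$
By Jensen's inequality,
$$\mathbb E_J\big[s_j\sqrt{X_j}\big]=\mathbb E_Jw_j\cdot\widetilde{\mathbb E}\sqrt{X_j/\rho_j^2}\le\lambda^{\sum_{l=2}^j(k_l-1)}\,\mathbb E_Jw_j.$$
The total exponent of $\lambda$ in term $j$ is
$$\ell-j+\sum_{l=2}^\ell(k_l-1)=\ell-j+\sum_{i<d}(l_i-1).$$
Together with (5), this proves the lemma. ∎

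*Proof of the upper bound in Theorem 6.* **Integration over the input.** For fixed $R_1,R_2,\dots$, equation (2) gives $r_j(t)^2=\Gamma_j^2t^2+r_j(0)^2$. Since $t\le r_1$, polar coordinates yield
$$\int_{\mathbb R^d}r_1^{-d}w_j\,dx\le|\mathbb S^{d-1}|\int_0^\infty\frac{\beta_j\Gamma_j\,dt}{\Gamma_j^2t^2+r_j(0)^2}=\frac\pi2|\mathbb S^{d-1}|\,s_j(0).$$
The area of the unit sphere satisfies $\sqrt{d!}\,|\mathbb S^{d-1}|\le C^d$.

For $\beta_j>0$, the function $s_j(0)$ is slow and nonincreasing in each $R_l$. In each of the at most $d$ layers with ties, replace $R_l$ by the smaller $R_\circ$. Then compare with a layer without ties, using Lemma 13(1). This gives $\mathbb E_Js_j(0)\le C^d\,\mathbb Es_j(0)$.

**Summation over sub-patterns.** Put $\Psi(\theta)=1+\sum_{r\ge1}\kappa_r\theta^r$. The sum of $\nu(J)\lambda^{\sum_{i<d}(l_i-1)}$ over all $J$ with last layer $\ell$ is the coefficient of $\theta^d$ in
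$$\lambda^{-(\ell-1)}\big(\Psi(\lambda^{\ell-1}\theta)^{n_\ell}-1\big)\prod_{l<\ell}\Psi(\lambda^{l-1}\theta)^{n_l}.\tag{7}$$
Evaluate at $\theta=d/(n\kappa)$. By Lemma 12 and $n\ge Cd$, we have $\Psi(\lambda^{l-1}\theta)^{n_l}\le\exp(Cd\lambda^{l-1})$. So the product over $l<\ell$ is at most $C^d$. The remaining factor is also at most $C^d$, because $e^{ay}-1\le ye^a$ for $a\ge0$ and $y\in[0,1]$. All coefficients of (7) are nonnegative, so the coefficient of $\theta^d$ is at most $(Cn\kappa/d)^d$.

Lemmas 4, 11 and 14 now give
$$\mathbb EN_{\rm reg}\le\Big(\frac{Cn\kappa}d\Big)^d\sum_{\ell=1}^L\sum_{j\le\ell}\lambda^{\ell-j}\,\mathbb Es_j(0)\le\Big(\frac{Cn\kappa}d\Big)^d\frac D{1-\lambda}.\qquad∎$$

## D Proofs related to the lower bound

We count switches along many rays, spaced so that a typical first-layer region meets only one of them.

For an input $x$, let $\mathcal K_x\subset\mathbb R^{d+1}$ be the cone of vectors on which the first layer has the same pattern as on $\hat y_1(x)$. Let $\mathcal G_x$ be the event that every unit vector in $\mathcal K_x$ is at distance less than $\Delta$ from $\hat y_1(x)$. Negating all first-layer matrices $H_z$ reflects the cone about its axis $\hat y_1(x)$, and so preserves $\mathcal G_x$.

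**Lemma 15 (First-layer regions are small).** *For each $\epsilon>0$ there is $C_\epsilon$ such that, if $n\ge C_\epsilon d$ and $\Delta=C_\epsilon d/(n\kappa)$, then $\Pr(\mathcal G_x)\ge1-\epsilon$ for every $x$.*

*Proof.* Put $\delta=C'd/(n\kappa)$, where $C'$ is large depending on $\epsilon$. By Lemma 12, with probability at least $1-\epsilon/2$ there are $u\ge cC'd$ first-layer units with gap at most $\delta$. For each of them, let $f_z$ be the row of $H_z$ for the second largest feature minus the row for the largest. Given $\mathbf Z$, these are independent isotropic Gaussians on $\hat y_1^\perp\cong\mathbb R^d$, with variances at least $c$.

For $u$ independent standard Gaussian vectors, the largest deviation between the empirical and true probability of a half-space has mean at most $C\sqrt{d/u}$ (Vershynin, 2018, Theorem 8.3.23). So, except with probability $\epsilon/2$, every $p\in\hat y_1^\perp$ satisfies $f_zp\ge c|p|$ for one of these units. If $a\hat y_1+p\in\mathcal K_x$, then for that unit
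$$c|p|\le f_zp<a\operatorname{gap}Z_z.$$
Hence $a>0$ and $|p|<a\delta/c$. ∎

*Proof of the lower bound in Theorem 6.* Fix a small constant $\epsilon\le1/2$ and the corresponding $\Delta$.

**The first layer.** The unit ball of $\mathbb R^d$ contains a $\Delta$-separated set of at least $\Delta^{-d}$ points. Lifting it gives such a set in the open upper hemisphere, which is the image of $\hat y_1$. Those of its points for which $\mathcal G_x$ holds lie in distinct regions. Thus
$$\mathbb EN_{\rm reg}\ge\tfrac12\Delta^{-d}.\tag{8}$$

**One ray.** Let $x=tp$ with $|p|=1$ and $t\ge1$. Fix $l\ge2$ with $\beta_l>0$. Put $a_l=\langle\hat y_l,T_lp\rangle$, the logarithmic derivative of $|y_l|$ along the ray. The last coordinate of $\hat y_l'$ is $-s_la_l$, so $|\hat y_l'|\ge s_la_l$. By (3),
$$\frac{a_{i+1}}{\rho_{i+1}^2}=\frac{a_i}{\rho_i^2}+\frac{\langle g_i,\bar H_iT_ip\rangle}{\rho_i^2R_i^2}.$$

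Given $\mathbf Z$, the last term times $\mathbf 1_{\mathcal G_x}$ has mean zero. For $i\ge2$ this holds because $\bar H_i$ is centered and independent of $T_i$ and $\mathcal G_x$. For $i=1$ it holds by the reflection symmetry of $\mathcal G_x$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal G_x}|\hat y_l'|\big]\ge a_1\,\mathbb E\big[\mathbf 1_{\mathcal G_x}s_l\rho_l^2\big],\qquad a_1=\frac t{1+t^2}.$$

As a function of $R_1$, the weight $s_l\rho_l^2$ is proportional to $R_1^2/(R_1^2+a)^{3/2}$ with $a\ge0$, which is slow. Apply Lemma 13(2) to the indicator of the complement of $\mathcal G_x$. For small enough $\epsilon$, the right side above is then at least $\frac12a_1\mathbb E[s_l\rho_l^2]$.

Differentiating (2) with the $R_i$ held fixed gives $\partial_ts_l=-a_1s_l\rho_l^2$. Also $r_l(1)^2\le2r_l(0)^2$. Hence
$$\int_1^\infty\mathbb E\big[\mathbf 1_{\mathcal G_{tp}}|\hat y_l'|\big]\,dt\ge\tfrac12\,\mathbb Es_l(1)\ge\tfrac1{2\sqrt2}\,\mathbb Es_l(0).\tag{9}$$
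Call a switch at $x$ *good* if $\mathcal G_x$ holds. By (4), (9) and Lemma 12, layer $l$ has on average at least $cn\kappa\,\mathbb Es_l(0)$ good switches on the ray.

**Many rays.** Choose at least $(2\Delta)^{-(d-1)}$ directions in $\mathbb S^{d-1}$ that are $2\Delta$-separated. For $t,\tilde t\ge1$,
$$|\hat y_1(tp)-\hat y_1(\tilde t\tilde p)|\ge|p-\tilde p|/\sqrt2.$$
So the first-layer region containing a good switch meets no other ray.

By Lemma 4, applied to the line, the switches on a ray almost surely occur at distinct points. Assign to each good switch the region that the ray enters there. By convexity, these regions are distinct along one ray. By the preceding paragraph, they are distinct across rays. Thus
$$\mathbb EN_{\rm reg}\ge(2\Delta)^{-(d-1)}\,cn\kappa\sum_{l=2}^L\mathbb Es_l(0).$$
Averaging this with (8) proves the bound. ∎

## E Proofs related to standard initializations and bounded sets

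*Proof of Theorem 8.* Put $U_l=s_l(0)^{-2}$ and $A_l=vR_l^2/n$. The $A_l$ are independent copies of a variable $A$, and
$$U_1=1,\qquad U_2=1+\frac ndA_1,\qquad U_{l+1}=1+A_lU_l\quad(l\ge2).$$

(1) We have $U_l\ge A_1\cdots A_{l-1}$. For $v\ge1$, Lemma 13 gives $\mathbb EA^{-1/2}\le\mathbb Eq^{1/2}\le\lambda$.

(2) Here constants may depend on $d$ and $K$. The variable $A$ is an average of $n$ independent nondegenerate variables with mean one and all moments finite. Also $\mathbb EA^{-2}\le C$, by the proof of Lemma 13. Cauchy–Schwarz gives
$$\mathbb E\frac1A=1+\mathbb E\frac{(A-1)^2}A\le1+\frac Cn,\qquad \mathbb E\sqrt A=1-\tfrac12\mathbb E(\sqrt A-1)^2\le1-\tfrac18(\mathbb E|A-1|)^2\le1-\frac cn.$$

Let $u_l=\mathbb E[1/U_l]$, so that $u_2\le C/n$. The function $\psi(u)=\mathbb E[u/(u+A)]$ is increasing and concave. Hence $u_{l+1}\le\psi(u_l)$. For $u\le1$,
$$\psi(u)\le u\Big(\mathbb E\frac1A-u\,\mathbb E\frac1{A(A+1)}\Big)\le u\Big(1+\frac Cn-\frac u2\Big).$$
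Induction gives $u_l\le C'/n$ for all $l\ge2$. Thus $\mathbb Es_l(0)\le C/\sqrt n$.

For the converse, the inequality $\sqrt{1+y}\le\sqrt y+1/(2\sqrt y)$ gives
$$\mathbb E\sqrt{U_{l+1}}\le(1-c/n)\,\mathbb E\sqrt{U_l}+C/\sqrt n.$$
Since $\mathbb E\sqrt{U_2}\le C\sqrt n$, we get $\mathbb E\sqrt{U_l}\le C\sqrt n$ for all $l$. Jensen's inequality gives $\mathbb Es_l(0)\ge c/\sqrt n$.

(3) Jensen's inequality gives $1/m<v_c\le\mathbb Eq<1$. Let $S_i$ be a random walk from $0$ with steps distributed as $\log A$. Its drift is $\log(v/v_c)$. After reversing the order of the factors, $U_l$ lies between $\sum_{i=0}^{l-1}e^{S_i}$ and $n/d$ times this sum.

If $v<v_c$, the infinite sum converges almost surely. So $\mathbb Es_l(0)$ is bounded below.

If $v>v_c$, then $\mathbb EA^{-\theta}<1$ for some $\theta\in(0,1/2)$. So $\mathbb Es_l(0)\le(\mathbb EA^{-\theta})^{l-1}$ is summable.

If $v=v_c$, we use that a centered nondegenerate walk with finite variance satisfies $\Pr(\max_{i<l}S_i\le y)\le C(1+y)/\sqrt l$ for $y\ge0$ (Kozlov, 1976). Hence
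$$\mathbb Es_l(0)\le\mathbb Ee^{-\max_{i<l}S_i/2}\le C/\sqrt l,$$
and $D\le C\sqrt L$. Conversely, for $l\ge2$,
$$\log U_{l+1}-\log U_l-\log A_l\le\frac1{A_lU_l}\le\frac{s_l(0)}{A_l}.$$
Summing and taking expectations gives $CD\ge\mathbb E\log U_L-\mathbb E\log U_2$. Finally, $\mathbb E\log U_L\ge\mathbb ES_{L-1}^+\ge c\sqrt L$ for $L\ge2$.

In each case, Theorem 6 converts the estimate of $D$ into the stated count. ∎

*Proof of Theorem 9.* Constants may now depend on everything except $L$ and layer indices. If $\beta=0$, then $D=1$ and Theorem 6 applies. Assume $\beta>0$.

Enclose the set in a cube. If a region meets the cube, the intersection of its closure with the cube has an extreme point. This point is a corner of the cube, or a vertex of the network restricted to the affine hull of a face. By Lemma 4, each such point accounts for at most $4^d$ regions. It therefore suffices to bound the expected number of vertices in a bounded set, in each input dimension up to $d$.

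We have $\mathbb E_Jw_j\le C\,\mathbb Ew_j$. Indeed, $w_j$ is slow in each $R_l$, at most $d$ layers have ties, and $R_l^{\pm2}$ is integrable under each of the finitely many laws involved. By Lemmas 11 and 14 and the bound on (7), it remains to show that $\sum_j\mathbb Ew_j$ is bounded on bounded sets.

Let $S_i=\sum_{l\le i}\log(\sigma R_l)$ and $\underline S_j=\min_{0\le i\le j}S_i$. By (2),
$$w_{j+1}\le Cr_1\,e^{\underline S_j}\,e^{-(S_j-\underline S_j)}.$$
Splitting the walk at the time of its minimum gives
$$\sum_{j\ge0}\mathbb E\big[e^{\underline S_j}e^{-(S_j-\underline S_j)}\big]=\sum_{i\ge0}\mathbb E\big[e^{S_i};\,S_i=\underline S_i\big]\cdot\sum_{k\ge0}\mathbb E\big[e^{-S_k};\,\underline S_k\ge0\big].$$

The first factor is a sum over the successive record minima. It is a geometric series with ratio $\mathbb E[e^{S_T};T<\infty]<1$, where $T$ is the first time the walk is negative. By time reversal, the second factor is the analogous series over record maxima. Its ratio is also below one, since the steps have a continuous law. So both factors are finite.

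The number of regions meeting the set is nondecreasing in $L$ and has bounded mean. It is therefore eventually constant almost surely. ∎

## F Proofs related to the decision boundary

*Proof of Theorem 10.* Lemmas 4, 11 and 14 use neither the width nor the rank of the last layer. They therefore apply with the classifier as layer $L+1$.

By Lemma 4, every nonempty partial region in which the classifier is tied has, in its closure, a vertex at which the classifier is tied. So $N_{\rm DB}$ and the indicator of a nonempty boundary are both at most $4^d$ times the number of such vertices.

These vertices have $\ell=L+1$. In (7), the factor for the last layer becomes $\lambda^{-L}(\Psi_M(\lambda^L\theta)-1)$, where $\Psi_M$ is the polynomial $\Psi$ for the covariance $I_M$. For $\theta=d/(n\kappa)\le1$, this factor is at most $C_M\theta$. The rest of Appendix C is unchanged and gives the upper bound.

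For the lower bound, apply (4) and (9) with $l=L+1$. On each ray of Appendix D, the classifier has on average at least $c\,\mathbb Es_{L+1}(0)$ good switches. Switches on one ray lie in distinct pieces, because pieces are convex and ties along the ray are isolated. Good switches on different rays lie in different first-layer regions. Multiplying by the number of rays proves the claim. ∎
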